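# Matching bounds on the polynomial-time accuracy of Sinkhorn label prediction for samples of equal size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen, Ecoto and Chambaz predict binary labels by minimizing, under a sparsity budget, the Sinkhorn divergence between a labelled sample and a sample with unknown labels. They show that a local method converges to a critical point. We determine how accurately the minimum itself can be reached in polynomial time, for squared Euclidean costs and worst-case data.

Let $\gamma$ be the regularization parameter and assume that $\mathrm{RP}\ne\mathrm{NP}$. For samples of equal size, the best achievable additive error is $\min(\gamma,1/\gamma)$, up to absolute constants. The problem is solved exactly at $\gamma=0$, but is NP-hard to approximate for every $\gamma>0$, already in dimension 23. Two simple algorithms attain the optimal order. When the labelled sample is three times larger, the optimal order becomes $\min(1,1/\gamma)$.

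Without the debiasing term, the problem is convex for $\gamma\ge1/2$ and NP-hard to approximate for $0<\gamma<1/2$. Finally, computing a critical point to exponential precision is CLS-hard if the dimension may grow and the budget may be exponentially small.

**Keywords.** Gumbel perturbation, hardness of approximation, optimal transport, permanent, Sinkhorn divergence

## 1 Introduction

We call Sinkhorn label prediction the following procedure, due to Nguyen, Ecoto and Chambaz (2024). A number $\theta_n\in[0,1]$ is attached to each unlabelled observation. The vector $\theta$ is chosen so that the completed sample is as close as possible to a labelled one in Sinkhorn divergence, and an $\ell^1$ budget promotes sparsity. These authors use the procedure to forecast which French cities will request a declaration of natural disaster after a drought. Related criteria appear in domain adaptation (Courty et al., 2017) and in the imputation of missing data (Muzellec et al., 2020).

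The Sinkhorn divergence is convex as a function of each measure (Feydy et al., 2019), but not as a function of $\theta$. Nguyen et al. therefore rely on the iPiano algorithm (Ochs et al., 2014) and prove its convergence to a critical point. This leaves open whether any efficient method can find the predictions that the criterion defines.

Earlier work does not settle the question. Hardion and Lacombe (2026) and Feng (2026) study gradient flows of the Sinkhorn divergence in which all coordinates are free to move. Altschuler and Boix-Adserà (2022) prove that Wasserstein barycenters are NP-hard to compute when the dimension grows. Rioux et al. (2024) show that a large regularization makes a variational form of the entropic Gromov–Wasserstein problem convex. To our knowledge, neither a hardness result nor a polynomial-time global guarantee was available for Sinkhorn label prediction.

We give both, and they match up to absolute constants. Entropic regularization is usually introduced to ease computations. Here, for samples of equal size, it turns a polynomial problem into an NP-hard one. Increasing it does not restore tractability, because of the debiasing term.

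Section 2 presents the problem, and Section 3 recalls some optimal transport theory. Section 4 states the results and Section 5 discusses their scope. Section A, in the appendix, contains the proofs.

## 2 The problem and the computational challenge

### 2.1 Presentation of the problem

The data are $M$ *sources* $(x_m,y_m)\in\mathbb Q^d\times\{0,1\}$ and $N$ *targets* $x'_n\in\mathbb Q^d$. Let $\Pi$ be the set of *plans*, the nonnegative $M\times N$ matrices with row sums $1/M$ and column sums $1/N$. For $\gamma\ge0$ and a cost matrix $C$, set
$$\mathcal W(C):=\min_{P\in\Pi}\{\langle P,C\rangle+\gamma\,\mathrm{KL}(P)\},\qquad \mathrm{KL}(P):=\sum_{m,n}P_{mn}\log(MNP_{mn}).$$
The same notation is used for $N\times N$ matrices. Introduce
$$D_{mn}:=\|x_m-x'_n\|^2,\qquad C(\theta)_{mn}:=D_{mn}+(y_m-\theta_n)^2,$$
$$D'_{nn'}:=\|x'_n-x'_{n'}\|^2,\qquad C'(\theta)_{nn'}:=D'_{nn'}+(\theta_n-\theta_{n'})^2.$$
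Up to an additive constant, the criterion (4) of Nguyen et al. is
$$F:=f+g_\tau,\qquad f(\theta):=\mathcal W(C(\theta))-\tfrac12\mathcal W(C'(\theta)),\qquad\theta\in[0,1]^N.\tag{1}$$
The second term of $f$ is the *debiasing term*. The budget $g_\tau$ has one of two forms:

- the *penalty* $g_\tau(\theta):=\tau\|\theta\|_1$;
- the *constraint*, equal to $0$ if $\|\theta\|_1\le\tau$ and to $+\infty$ otherwise.

Positive weights on the covariates and on the label can be absorbed by rescaling the covariates, $\gamma$ and the criterion.

### 2.2 The challenge

The *error* of $\theta$ is $F(\theta)-\min F$. We regard $\gamma$ as a fixed rational number. The data and $\tau$ form the input, written in binary.

For $k\in\{1,3\}$, let $e_k(\gamma)$ be the infimum of the numbers $e$ with the following property: some randomized algorithm, running in expected polynomial time, has expected error at most $e$ on every input with $M=kN$. Nguyen et al. use the ratio $k=1$ in their mini-batches and $k=3$ in their simulation study. Our objective is to determine $e_1$ and $e_3$.

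## 3 Some facts from optimal transport theory

Let $\gamma>0$. The following facts are standard (Peyré and Cuturi, 2019).

The optimal plan $\mathcal P(C)$ is the unique plan of the form $\operatorname{diag}(u)\,e^{-C/\gamma}\operatorname{diag}(v)$, where the exponential is entrywise. If $C$ is symmetric, one can take $u=v$. Since the Gaussian kernel is positive semidefinite, so is $\mathcal P(D')$. Adding a term $r_m+r'_n$ to $C_{mn}$ leaves $\mathcal P(C)$ unchanged and shifts $\mathcal W(C)$ by the sum of the means of $r$ and $r'$.

The semi-dual formula reads
$$\mathcal W(C)=\gamma\max_{\sigma\in(0,\infty)^M}\Big\{\frac1M\sum_m\log\sigma_m-\frac1N\sum_n\log\Big(\frac1M\sum_m\sigma_me^{-C_{mn}/\gamma}\Big)\Big\}.\tag{2}$$

Every plan $P$ satisfies $\langle P,C\rangle+\gamma\mathrm{KL}(P)=\mathcal W(C)+\gamma\mathrm{KL}(P\,|\,\mathcal P(C))$. With the Gibbs variational inequality and Hoeffding's lemma, this gives, for every $B$ with entries in $[0,1]$,
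$$-\frac1{8\gamma}\le\mathcal W(C+B)-\mathcal W(C)-\langle\mathcal P(C),B\rangle\le0.\tag{3}$$
Adding the same identity for two costs and using Pinsker's inequality gives
$$\|\mathcal P(C)-\mathcal P(\tilde C)\|_1\le\|C-\tilde C\|_\infty/\gamma.\tag{4}$$

Finally, $\mathcal W(C)$ and $\mathcal P(C)$ can be computed within $\varepsilon$, in time polynomial in the input size and in $\log(1/\varepsilon)$, by the ellipsoid method (Grötschel et al., 1988).

## 4 Computing the predictions

### 4.1 Two algorithms

Define the shrinkage factor $\kappa:=(1-\tau N/2)_+$ for the penalty and $\kappa:=\min(1,\tau/\|y\|_1)$ for the constraint, with $\kappa:=1$ in the latter case if $y=0$.

**Algorithm 1** (for $M=N$).

1. Draw independent standard Gumbel variables $G_{mn}$.
2. Find a permutation $\sigma$ that minimizes $\sum_n(D_{\sigma(n),n}-\gamma G_{\sigma(n),n})$, up to $\gamma N/100$.
3. Return $\theta_n:=\kappa\,y_{\sigma(n)}$.

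**Algorithm 2** (for $\gamma>0$).

1. Compute $P_0:=\mathcal P(D)$ and $Q_0:=\mathcal P(D')$.
2. Return a minimizer over $[0,1]^N$ of the convex function $\theta^\top Q_0\theta-2y^\top P_0\theta+g_\tau(\theta)$, up to $1/(16\gamma)$.

The tolerances allow for finite precision. The first algorithm runs in expected polynomial time and the second in polynomial time.

**Theorem 1.** *The following holds in every dimension, for both forms of the budget and every $\tau>0$.*

*(a) If $M=N$, the expected error of Algorithm 1 is at most $4\gamma$. For $\gamma=0$ it returns a global minimizer.*

*(b) For all $M$ and $N$, the error of Algorithm 2 is at most $1/(4\gamma)$.*

Algorithm 1 is an instance of perturb-and-MAP (Papandreou and Yuille, 2011; Hazan and Jaakkola, 2012), which Mena et al. (2018) applied to matchings. Its analysis draws on the links between permanents, matrix scaling (Linial et al., 2000) and random weights (Barvinok and Samorodnitsky, 2007). The additional point is that conditioning on the copied labels costs only a bounded entropy per target. This is why no factor $\log N$ appears.

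### 4.2 Matching lower bounds

**Theorem 2.** *There are absolute constants $c,\gamma_0>0$ such that the following holds when the budget is a constraint.*

*(a) For every rational $\gamma>0$, it is NP-hard to find $\theta$ with error at most $c\min(\gamma,1/\gamma)$. This holds with $M=N$, $d=23$ and $\tau=\|y\|_1=N/2$.*

*(b) For every rational $\gamma\in[0,\gamma_0]$, it is NP-hard to find $\theta$ with error at most $c$. This holds with $M=3N$ and $d=9$.*

**Corollary 1.** *If $\mathrm{RP}\ne\mathrm{NP}$, then for all rational $\gamma>0$, up to absolute constants,*
$$e_1(\gamma)\asymp\min(\gamma,1/\gamma),\qquad e_3(\gamma)\asymp\min(1,1/\gamma).$$

*Proof.* The upper bounds follow from Theorem 1 and from the fact that $\theta=0$ has error at most $3/2$.

The reductions behind Theorem 2 decode from $\theta$ a witness that can be checked. By Markov's inequality, an algorithm with a smaller expected error would thus put NP inside RP. To obtain the bound on $e_3$ for $\gamma>\gamma_0$, repeat each source three times in Theorem 2(a), which leaves $F$ unchanged. ∎

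### 4.3 On the role of the debiasing term

Let $\tilde F(\theta):=\mathcal W(C(\theta))+g_\tau(\theta)$, an entropic version of the joint transport criterion of Courty et al. (2017).

**Theorem 3.** *Let $\gamma>0$ be rational.*

*(a) If $\gamma\ge1/2$, then $\tilde F$ is convex for all data. It can be minimized within $\varepsilon$ in time polynomial in the input size and in $\log(1/\varepsilon)$.*

*(b) If $\gamma<1/2$, there is $c(\gamma)>0$ such that it is NP-hard to minimize $\tilde F$ within $c(\gamma)$. This holds with $M=N$, $d=23$ and the constraint $\tau=N/2$.*

The hardness of (1) for $\gamma\ge1/2$ is therefore due to debiasing.

### 4.4 On computing critical points

When the budget is a constraint, call a feasible $\theta$ *$\eta$-critical* if $\langle\nabla f(\theta),\theta-\theta'\rangle\le\eta$ for all feasible $\theta'$. The class CLS captures the complexity of gradient descent at exponential precision (Fearnley et al., 2023).

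**Theorem 4.** *Fix a rational $\gamma>0$. Given data with $M=N=d$, and numbers $\tau,\eta\in(0,1)$ written in binary, it is CLS-hard to compute an $\eta$-critical point.*

The guarantee of Nguyen et al. for iPiano is polynomial in the inverse of the accuracy. Unless all CLS problems can be solved in polynomial time, no algorithm achieves a time polynomial in the input size and in $\log(1/\eta)$.

## 5 Discussion

For samples of equal size, one randomly perturbed assignment problem and one convex quadratic program give the best accuracy that polynomial time allows, up to a constant factor. Either output can also initialize a descent method, which then inherits the guarantee.

The scope of the results has several limits.

- They concern the value of the criterion, not the statistical accuracy of the predictions.
- They concern the full criterion (1), not its average over mini-batches.
- The lower bounds are worst-case statements, and their constants are small.
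- The covariates used in Theorems 2 and 3 have a diameter that grows with $N$.
- The budget used in Theorem 4 is exponentially small.

Three questions remain open. What is the smallest dimension in which Theorem 2(a) holds? Can Algorithm 1 be made deterministic? Does Theorem 4 hold in fixed dimension, with a budget proportional to $N$?

## A Appendix: proofs

### A.1 Proof of Theorem 1

#### A.1.1 A lower bound on the criterion

Let $M=N$ and $\gamma>0$. Given $\theta$, split the targets into two classes according to which of $0$ and $\kappa$ is closer to $\theta_n$. Let $\delta_n$ be $\theta_n$ minus that closer value. The argument has two steps.

- *There is a constant $c_*$ such that*
$$\mathcal W(C(\theta))+g_\tau(\theta)\ge c_*+\mathcal W(D)+\|\delta\|_2^2/N.\tag{5}$$
*Moreover, if $\ell$ is a permutation of $y$ and the plan $P$ is supported on $\{y_m=\ell_n\}$, then*
$$\mathcal W(C(\kappa\ell))+g_\tau(\kappa\ell)\le c_*+\langle P,D\rangle+\gamma\mathrm{KL}(P).\tag{6}$$

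  Proof: Set $(\lambda,c_0):=(\tau N,0)$ for the penalty and $(\lambda,c_0):=(2(1-\kappa),\tau/N)$ for the constraint. In both cases $g_\tau(\theta)\ge\lambda(\|\theta\|_1/N-c_0)$, with equality at $\theta=\kappa\ell$.

  For $y\in\{0,1\}$, the point $\kappa y$ minimizes $t\mapsto(y-t)^2+\lambda t$ on $[0,1]$. Hence
  $$(y-t)^2+\lambda t\ge y\,[(1-\kappa)^2+\lambda\kappa]+(t-\kappa y)^2,$$
  with equality at $t=\kappa y$. Integrating against a plan gives both claims, with $c_*:=[(1-\kappa)^2+\lambda\kappa]\|y\|_1/N-\lambda c_0$.

- *It holds that*
$$\mathcal W(C'(\theta))\le\mathcal W(D')+\gamma\log2+2\|\delta\|_2^2/N.\tag{7}$$

  Proof: Let $K:=e^{-D'/\gamma}$, and let $K^*$ be $K$ with the entries between different classes set to $0$. Symmetric scaling within each class gives a plan $Q:=\operatorname{diag}(\rho)K^*\operatorname{diag}(\rho)$, which is positive semidefinite. It satisfies
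  $$\langle Q,D'\rangle+\gamma\mathrm{KL}(Q)=\frac{2\gamma}N\sum_n\log(N\rho_n)=:w.$$
  By Jensen's inequality, every plan $\tilde Q$ satisfies $\langle\tilde Q,D'\rangle+\gamma\mathrm{KL}(\tilde Q)\ge w-\gamma\log(\rho^\top K\rho)$. Since $K$ is positive semidefinite and there are two classes, $\rho^\top K\rho\le2\rho^\top K^*\rho=2$. Thus $w\le\mathcal W(D')+\gamma\log2$.

  Finally, $Q$ is supported within the classes, so
  $$\sum_{n,n'}Q_{nn'}(\theta_n-\theta_{n'})^2=2\|\delta\|_2^2/N-2\delta^\top Q\delta\le2\|\delta\|_2^2/N.$$
  Using $Q$ as a competitor for $C'(\theta)$ proves (7).

The terms in $\delta$ cancel between (5) and (7), which leaves
$$\min F\ge c_*+\mathcal W(D)-\tfrac12\mathcal W(D')-\tfrac\gamma2\log2.\tag{8}$$

#### A.1.2 Analysis of Algorithm 1

For a doubly stochastic matrix $B$, set
$$H(B):=-\sum B_{mn}\log B_{mn},\qquad V(B):=H(B)-\langle B,D\rangle/\gamma.$$
The plan $B/N$ has regularized cost $\gamma\log N-\gamma V(B)/N$. Let $V^*:=\max V$. Let $T$ be the maximum over permutations $\sigma$ of $\sum_n(G_{\sigma(n),n}-D_{\sigma(n),n}/\gamma)$. Let $c_E>0.577$ be Euler's constant, the mean of a standard Gumbel variable.

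- *It holds that $\mathbb ET\ge V^*-N+Nc_E$.*

  Proof: For real numbers $a_m$, the variable $\max_m(a_m+G_{mn})$ is a standard Gumbel variable shifted by $\log\sum_me^{a_m}$. Apply this to one column after another, and bound each maximum of expectations by the expectation of the maximum. This gives $\log\operatorname{per}(e^{-D/\gamma})+Nc_E\le\mathbb ET$, the bound of Hazan and Jaakkola (2012).

  The maximizer $B^*$ of $V$ is a diagonal scaling $\operatorname{diag}(u)e^{-D/\gamma}\operatorname{diag}(v)$, and $V^*=-\sum_m\log u_m-\sum_n\log v_n$. Hence $\operatorname{per}(e^{-D/\gamma})=e^{V^*}\operatorname{per}B^*$. Every doubly stochastic matrix has permanent at least $N!/N^N\ge e^{-N}$ (Egorychev, 1981; Falikman, 1981).

- *Let $\sigma$ be the permutation found by the algorithm and $L:=y\circ\sigma$. Let $B^\ell$ be the conditional mean of the matrix of $\sigma$ given $L=\ell$. Then $\mathbb E\,V(B^L)\ge V^*-3N$.*

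  Proof: Fix $\ell$ with $p_\ell:=\mathbb P(L=\ell)>0$, and set $\Gamma_n:=\max_m(G_{mn}+\log B^\ell_{mn})$. Under the unconditional law, the $\Gamma_n$ are independent standard Gumbel variables, so $\mathbb Ee^{\Gamma_n/2}=\sqrt\pi$. Jensen's inequality gives
  $$\mathbb E\Big[\sum_n\Gamma_n\,\Big|\,L=\ell\Big]\le2\log\frac{\mathbb E\,e^{\sum_n\Gamma_n/2}}{p_\ell}=N\log\pi+2\log\frac1{p_\ell}.$$
  On the event $L=\ell$, we have $G_{\sigma(n),n}\le\Gamma_n-\log B^\ell_{\sigma(n),n}$ almost surely. Since $\sigma$ is optimal up to the tolerance,
  $$\mathbb E[T\mid L=\ell]-N/100\le V(B^\ell)+N\log\pi+2\log(1/p_\ell).$$
  Average over $\ell$. The entropy of $L$ is at most $N\log2$, and $1-c_E+\log(4\pi)+1/100<3$.

The plan $B^\ell/N$ is supported on $\{y_m=\ell_n\}$, and $C'(\theta)\ge D'$ entrywise. Hence (6) gives
$$\mathbb EF(\kappa L)\le c_*+\mathcal W(D)+3\gamma-\tfrac12\mathcal W(D').$$
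Comparing with (8) proves Theorem 1(a) for $\gamma>0$. For $\gamma=0$ the debiasing term vanishes, (5) and (6) remain valid, and they show that the output is optimal.

#### A.1.3 Analysis of Algorithm 2

Apply (3) to $D$ with $B=(y_m-\theta_n)^2$, and to $D'$ with $B=(\theta_n-\theta_{n'})^2$. The two terms in $\|\theta\|_2^2$ cancel. Up to a constant independent of $\theta$, we obtain
$$f(\theta)-\big(\theta^\top Q_0\theta-2y^\top P_0\theta\big)\in\Big[-\frac1{8\gamma},\frac1{16\gamma}\Big].$$
The error is thus at most $3/(16\gamma)+1/(16\gamma)$. In finite precision, add a small multiple of the identity to the symmetrized approximation of $Q_0$ to preserve convexity. ∎

### A.2 Placing the covariates

The next lemma realizes sparse transport graphs in fixed dimension. It rests on the neighborliness of the moment curve (Gale, 1963).

**Lemma 1.** *Fix $\Delta$. Let the source locations be indexed by integers $j\in\{0,\dots,n\}$. Let the targets $\nu$ be grouped into numbered clusters of size one or two, and give each cluster $i$ a set $\mathcal N_i$ of at most $\Delta$ locations. Let rational numbers $E^\circ_{j\nu}$ be given for $\nu$ in cluster $i$ and $j\in\mathcal N_i$, together with rational $R,\varepsilon>0$. One can compute in polynomial time points $x_j,x'_\nu\in\mathbb Q^{2\Delta+1}$ such that:*

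- *$\|x_j-x'_\nu\|^2=r_j+r'_\nu+E_{j\nu}$ for some numbers $r_j,r'_\nu$, where $E_{j\nu}=E^\circ_{j\nu}$ if $j\in\mathcal N_i$ and $E_{j\nu}\ge R$ otherwise;*
- *$\|x'_\nu-x'_{\nu'}\|^2$ is at most $\varepsilon$ within a cluster and at least $R$ between clusters.*

*Proof.* Let $p_\nu$ be the polynomial of degree less than $\Delta$ that interpolates $E^\circ_{\cdot\nu}$ on $\mathcal N_i$. Set
$$q_\nu(z):=p_\nu(z)+\Big(R+\max_{\nu',j}|p_{\nu'}(j)|\Big)\prod_{j\in\mathcal N_i}(z-j)^2,\qquad E_{j\nu}:=q_\nu(j).$$
Let $a_\nu$ be the vector of the coefficients of $q_\nu$ in degrees $1,\dots,2\Delta$. For a rational $\xi>0$, define
$$x'_\nu:=\big(\xi a_\nu,\;(1+R)\,i\big),\qquad x_j:=\big(-(j,j^2,\dots,j^{2\Delta})/(2\xi),\;0\big).$$
Then $-2\langle x_j,x'_\nu\rangle=q_\nu(j)-q_\nu(0)$, which gives the first property. The last coordinate separates the clusters. A small enough $\xi$, of polynomial bit size, brings the targets of each cluster together. ∎

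The terms $r_j+r'_\nu$ only shift the criterion by a constant, and we omit them below.

### A.3 Proof of Theorem 2(a)

#### A.3.1 A hard system of equations

**Lemma 2.** *Consider systems of homogeneous linear equations in variables with values $\pm1$, such that:*

- *each equation has 2 or 6 variables, with coefficients $\pm1$;*
- *each variable occurs in at most 10 equations;*
- *the coefficients of each variable sum to $0$.*

*Let $n$ be the total number of variables and equations. For some absolute $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable systems from those in which every assignment violates at least $\varepsilon_0n$ equations.*

*Proof.* Feige (1998) shows that it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which a constant fraction of the clauses must fail. This holds even if each clause has three distinct variables and each variable occurs in five clauses.

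Encode "true" by $+1$. For a clause $a$ with literals $\ell_1,\ell_2,\ell_3$, introduce variables $v_a,z_a,z'_a$ and the equation
$$\ell_1+\ell_2+\ell_3-v_a+z_a+z'_a=0.$$
When $v_a=1$, it can be solved in $(z_a,z'_a)$ if and only if the clause holds.

Following Papadimitriou and Yannakakis (1991), add the equation $v_a-v_b=0$ for each edge of a 3-regular graph on the clauses with edge expansion at least $h>0$. Such graphs can be built in polynomial time on any large even number of vertices (Alon, 2021), and we may take disjoint copies of the formula. Lastly, add the negative of every equation.

A satisfiable formula gives a satisfiable system. Conversely, let an assignment violate $K$ equations. After a global change of sign, at least half of the $v_a$ equal $1$. By expansion, at most $K/h$ of them equal $-1$. So at most $K+K/h$ clauses fail. ∎

#### A.3.2 The instance

Let $J:=\{1,\dots,n\}$ index the variables and the equations together. Let $\mathcal N_i$ be the closed neighborhood of $i$ in their incidence graph, so that $|\mathcal N_i|\le11$. Let $A_{ij}$ be the coefficient of variable $i$ in equation $j$, and $0$ for all other pairs.

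Each $j\in J$ carries two sources at the same location, with labels $0$ and $1$. Each $i\in J$ carries a cluster of two targets, $i+$ and $i-$. Thus $M=N=2n$.

Let $\bar w$ be the identity minus $1/40$ times the Laplacian of the incidence graph, and set
$$w_{i\pm,j}:=\bar w_{ij}\pm A_{ij}/80.$$
The weight $w_{i\pm,j}$ is positive exactly when $j\in\mathcal N_i$. Moreover,
$$\sum_jw_{\nu j}=1,\qquad\sum_\nu w_{\nu j}=2,\qquad w_{i\pm,i}\ge3/4.$$

Fix a rational $\eta\in(0,1)$, to be chosen later. Apply Lemma 1 with $\Delta=11$, $\varepsilon=\gamma\eta$, $R\ge1+\gamma\log(3N/\eta)$, and rational costs such that $|E^\circ_{j\nu}+\gamma\log w_{\nu j}|\le\gamma\eta$.

We use the notation
$$s:=\frac1{2\gamma},\qquad t_\nu:=2\theta_\nu-1,\qquad u_\nu:=\tanh(st_\nu),\qquad b_j:=\sum_\nu w_{\nu j}u_\nu\in[-2,2],$$
$$Z_\nu:=e^{-\theta_\nu^2/\gamma}+e^{-(1-\theta_\nu)^2/\gamma}=2e^{-s(1+t_\nu^2)/2}\cosh(st_\nu).$$
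The two terms of $Z_\nu$ equal $Z_\nu(1-u_\nu)/2$ and $Z_\nu(1+u_\nu)/2$ respectively.

#### A.3.3 The criterion of the instance

Set $\Lambda(\theta):=\gamma\log N-\frac\gamma N\sum_\nu\log Z_\nu$. We proceed in three steps.

- *For every $\theta$,*
$$\mathcal W(C(\theta))\ge\Lambda(\theta)+\frac\gamma{8N}\sum_jb_j^2-2\gamma\eta.\tag{9}$$
*If $b=0$, then $\mathcal W(C(\theta))\le\Lambda(\theta)+\gamma\eta$.*

  Proof: Let $h_j:=-b_j/4\in[-1/2,1/2]$. In (2), give the value $1+h_j$ to the source $(j,1)$ and $1-h_j$ to the source $(j,0)$. Set
  $$Y_\nu:=Z_\nu\Big(1+u_\nu\sum_jw_{\nu j}h_j\Big)\ge\tfrac12e^{-1/\gamma}.$$
  Separating the neighbors of $\nu$ from the other sources gives
  $$\sum_m\sigma_me^{-C(\theta)_{m\nu}/\gamma}\le e^\eta Y_\nu+\tfrac32Ne^{-R/\gamma}\le e^{2\eta}Y_\nu.$$
  Now $\log(1+x)\le x$ and $\log(1-h_j^2)\ge-2h_j^2$. Hence (2) is at least
  $$\Lambda(\theta)-2\gamma\eta+\frac\gamma N\sum_j(-2h_j^2-h_jb_j),$$
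  which is (9).

  If $b=0$, send the mass $w_{\nu j}(1+u_\nu)/(2N)$ from $(j,1)$ to $\nu$, and the mass $w_{\nu j}(1-u_\nu)/(2N)$ from $(j,0)$ to $\nu$. This is a plan, and its regularized cost is at most $\Lambda(\theta)+\gamma\eta$.

- *With $\delta_i:=\theta_{i+}-\theta_{i-}$, it holds that*
$$\Big|\mathcal W(C'(\theta))-\gamma\log N+\frac\gamma n\sum_i\log(1+e^{-\delta_i^2/\gamma})\Big|\le\gamma\eta.\tag{10}$$

  Proof: For the lower bound on $\mathcal W(C'(\theta))$, take $\sigma\equiv1$ in (2). For the upper bound, couple each target with itself and with its partner in the proportions $1:e^{-\delta_i^2/\gamma}$.

- *The quantity*
$$\rho_i:=\frac{(1+e^{-\delta_i^2/\gamma})(1+e^{-1/\gamma})}{Z_{i+}Z_{i-}}$$
*equals $1$ when $|\delta_i|=1$, and always satisfies*
$$\rho_i\ge1+\frac12\Big(1-\frac1{\cosh(s(1-|\delta_i|)^2)}\Big).\tag{11}$$

  Proof: The first claim is immediate. Let $\delta:=|\delta_i|$ and $\mu:=|\theta_{i+}+\theta_{i-}-1|$. The box constraint reads $\mu+\delta\le1$. The product formula for $\cosh$ gives
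  $$\rho_i=e^{s\mu^2}\,\frac{\cosh(s(1+\delta^2))+\cosh(s(1-\delta^2))}{\cosh(2s\delta)+\cosh(2s\mu)}.$$
  Set $\alpha:=1+\delta^2+\mu^2$ and $\beta:=1-\delta^2+\mu^2$. Since $e^x\cosh z\ge\cosh(x+z)$ for $x\ge0$, we obtain
  $$\rho_i\ge\frac{\cosh(s\alpha)+\cosh(s\beta)}{\cosh(2s\delta)+\cosh(2s\mu)}.$$
  The box constraint gives $\alpha\ge\beta\ge2\mu$. Also $\alpha\ge2\delta+(1-\delta)^2$, so
  $$\cosh(2s\delta)\le\frac{\cosh(s\alpha)}{\cosh(s(1-\delta)^2)}.$$
  The denominator is therefore at most $2\cosh(s\alpha)$. The numerator exceeds it by at least $\cosh(s\alpha)-\cosh(2s\delta)$. This proves (11).

Define the *excess*
$$X(\theta):=\frac\gamma{2n}\sum_i\log\rho_i+\frac\gamma{8N}\sum_jb_j^2,$$
a sum of nonnegative terms. By (9) and (10), there is a constant $F_0$ such that
$$f(\theta)\ge F_0+X(\theta)-\tfrac52\gamma\eta\quad\text{for all }\theta,\qquad f(\theta)\le F_0+\tfrac32\gamma\eta\quad\text{if }X(\theta)=0.$$

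Suppose that the system has a solution $\chi$. Extend it arbitrarily to $\chi\in\{\pm1\}^J$, and put $\theta_{i\pm}:=(1\pm\chi_i)/2$. Then $\|\theta\|_1=N/2$, all $\rho_i$ equal $1$, and $b_j=\tanh(s)\sum_iA_{ij}\chi_i/40=0$. Hence, for a satisfiable system, every $\theta$ satisfies
$$X(\theta)\le F(\theta)-\min F+4\gamma\eta.\tag{12}$$

#### A.3.4 Decoding

Given $\theta$, let $\chi_i:=1$ if $\theta_{i+}\ge1/2$ and $\chi_i:=-1$ otherwise. Given a level $u_*>0$, call a target *unsettled* if $\big||u_\nu|-u_*\big|>u_*/80$. Call $j$ *unbalanced* if $|b_j|\ge u_*/40$. Let $U$ be the total number of unsettled targets and unbalanced indices.

**Lemma 3.** *The assignment $\chi$ violates at most $121\,U$ equations.*

*Proof.* Call $j$ *clean* if it is not unbalanced and no cluster in $\mathcal N_j$ has an unsettled target. At most $11U$ indices are not clean.

If $j$ is clean, then $u_{j+}$ and $u_{j-}$ have opposite signs. Otherwise
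$$|b_j|\ge\Big(\frac32\cdot\frac{79}{80}-\frac12\cdot\frac{81}{80}\Big)u_*>\frac{u_*}{40}.$$

Now let $j$ be an equation such that all of $\mathcal N_j$ is clean. Then $|u_{i\pm}\mp\chi_iu_*|\le u_*/80$ for $i\in\mathcal N_j$, so
$$\Big|b_j-\frac{u_*}{40}\sum_iA_{ij}\chi_i\Big|\le\frac{u_*}{40}.$$
The sum is an even integer and $|b_j|<u_*/40$. The sum therefore vanishes. Each index lies in at most 11 sets $\mathcal N_j$, which concludes the proof. ∎

Take $u_*:=\tanh s$, so that $|u_\nu|\le u_*$. By concavity, $|u_\nu|\ge|t_\nu|u_*$. Also $|t_{i\pm}|\ge2|\delta_i|-1$. A cluster with an unsettled target thus has $1-|\delta_i|>1/160$.

By (11), such a cluster contributes to $X$ at least an absolute multiple of $\gamma\min(1,s^2)/n$. So does each unbalanced index. Since $\gamma\min(1,s^2)\ge\min(\gamma,1/\gamma)/4$, there is an absolute $c_1>0$ such that
$$X(\theta)\ge c_1\min(\gamma,1/\gamma)\,U/n.$$

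Choose $c<c_1\varepsilon_0/242$, and $\eta$ such that $4\gamma\eta\le c\min(\gamma,1/\gamma)$. Suppose that the system is satisfiable and that $\theta$ has error at most $c\min(\gamma,1/\gamma)$. Then (12) and Lemma 3 show that $\chi$ violates fewer than $\varepsilon_0n$ equations. Counting the violated equations therefore decides the problem of Lemma 2. ∎

### A.4 Proof of Theorem 2(b)

We use the gap version of three-dimensional matching (Petrank, 1994). There are absolute constants $\varepsilon_1,K>0$ with the following property. Given $N\le Kq$ triples on $3q$ elements, it is NP-hard to decide whether $q$ of them are disjoint or at most $(1-\varepsilon_1)q$ are. We may assume that $N>q$.

Create one source with label $1$ for each element. Add $M_0:=3(N-q)$ sources with label $0$, at one common location. Then $M=3N$. Each triple is a target forming its own cluster, whose neighbors are its three elements and the common location. Apply Lemma 1 with $\Delta=4$, $E^\circ=0$ and $R\ge1+\gamma\log(3M)$, and set $\tau:=q$. For every $\theta$, the diagonal plan and (2) give
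$$\gamma\log(N/2)\le\mathcal W(C'(\theta))\le\gamma\log N.$$

Suppose that $q$ disjoint triples exist, and let $\theta^*$ be their indicator vector. Send the elements to these triples, and spread the label-0 sources uniformly over the other targets. This plan has regularized cost
$$w^*:=\gamma\Big[\log M-\frac qN\log3-\Big(1-\frac qN\Big)\log M_0\Big].$$

Let $\theta$ have error $e$. Let $P$ be optimal for $C(\theta)$, and let $o$ be its mass on pairs that are not neighbors. For each target, define a reference measure on the sources with mass:

- $1/9$ on each of its three elements;
- $1/(3M_0)$ on each label-0 source;
- $1/(3M)$ on each other source.

Its total mass is at most $1$. Gibbs' inequality, applied to each column of $P$, gives
$$\gamma\mathrm{KL}(P)\ge w^*-\gamma\log3-\gamma\,o\log(3M).$$
Comparing $F(\theta)$ with $F(\theta^*)$ yields
$$\sum_{m,n}P_{mn}(y_m-\theta_n)^2+o\le e+2\gamma=:e'.$$

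Let $S:=\{n:\theta_n>1/2\}$. The pairs that are not neighbors, or that satisfy $y_m\ne\mathbf 1_S(n)$, have total mass at most $4e'$. Hence $|S|\le q+4Ne'$, and at most $12Ne'$ elements are not covered by $S$.

Deleting at most $24Ne'$ triples from $S$ makes it disjoint and leaves at least $q-28Ne'$ triples. This exceeds $(1-\varepsilon_1)q$ when $e$ and $\gamma$ are below small absolute constants. ∎

### A.5 Proof of Theorem 3

In (2), the term indexed by $n$ depends on $\theta$ only through $\theta_n$. Including the factor $\gamma$, its second derivative is $(2-4v/\gamma)/N$, where $v\le1/4$ is the variance of a Bernoulli variable. For $\gamma\ge1/2$, the function $\theta\mapsto\mathcal W(C(\theta))$ is thus a maximum of convex functions. The ellipsoid method applies, which proves (a).

Let now $\gamma<1/2$, so that $s>1$, and take the instance of Section A.3.2. The function $-\gamma\log Z_\nu$ has derivative $(t_\nu-\tanh(st_\nu))/2$ in $t_\nu$. Its only minimizers are $\pm u_*$, where $u_*\in(0,1)$ solves $u_*=\tanh(su_*)$. We use this level in Lemma 3.

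By compactness, each unsettled target raises $\Lambda$ above its minimum by at least $c_2(\gamma)/n$, for some $c_2(\gamma)>0$. Each unbalanced index adds at least $c_2(\gamma)/n$ to (9), after decreasing $c_2(\gamma)$ if needed.

If $\chi$ solves the system, the choice $t_{i\pm}:=\pm\chi_iu_*$ minimizes $\Lambda$ and satisfies $b=0$ and $\|\theta\|_1=N/2$. In that case every $\theta$ satisfies
$$c_2(\gamma)\,U/n\le\tilde F(\theta)-\min\tilde F+3\gamma\eta.$$
We conclude as in Section A.3.4. ∎

### A.6 Proof of Theorem 4

Ghosh and Hollender (2024) prove that computing an approximate KKT point of a quadratic program on a simplex is CLS-hard. After absorbing the linear term and rescaling, their problem reads as follows. Given a symmetric rational matrix $A\in[-1,1]^{N\times N}$ and $\varepsilon>0$ in binary, find a probability vector $z$ such that
$$z_n>0\ \Longrightarrow\ (Az)_n\le\min_j(Az)_j+\varepsilon.\tag{13}$$
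By duplicating indices, we may assume that $N\ge\max(2,8/\gamma)$. Below, $O(\cdot)$ hides factors polynomial in $N$, and "cst" denotes any quantity independent of $n$. The budget $\tau$ is small and is chosen last.

**The instance.** Let $r_n$ be the mean of row $n$ of $A$. Let $\tilde A$ be the doubly centered version of $A$, whose entries lie in $[-4,4]$. For probability vectors $z$,
$$(Az)_n=(\tilde Az)_n+r_n+\mathrm{cst}.$$
Set
$$a:=\frac2{\gamma N}\Big(1-\frac1N\Big)\le\frac14,\qquad\zeta:=\frac1{22(1+\gamma)N^2},\qquad T:=aI+\frac{1-a}N\mathbf 1\mathbf 1^\top+\zeta\tilde A.$$
The matrix $T$ is symmetric, positive and doubly stochastic. Up to a constant matrix, its entrywise logarithm is $\mu I+E$, where
$$\mu:=\log\Big(1+\frac{aN}{1-a}\Big)\ge\frac1{1+\gamma},\qquad|E_{nn'}|\le11\zeta N.$$
Hence $\mu I+E\succeq(\mu/2)I$. Choose targets in $\mathbb R^N$ with Gram matrix $\frac\gamma2(\mu I+E)$. Then $T$ is a diagonal scaling of $e^{-D'/\gamma}$, so $\mathcal P(D')=T/N$.

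Put $N-1$ sources with label $0$ at the origin. Put one source with label $1$ at the point $x_1$ such that $\langle x_1,x'_n\rangle=-\tau\zeta r_n/a$ for all $n$. Finally, round all covariates to rationals so that the costs change by $O(\tau^2)$. By (4), this only affects the $O(\tau^2)$ terms below.

**The gradient.** By equation (8) of Nguyen et al., $\nabla f(\theta)=\frac2N(q-p)$, where
$$q:=N\,\mathcal P(C'(\theta))\,\theta,\qquad p:=N\,\mathcal P(C(\theta))^\top y.$$
Let $\theta$ be feasible. Up to separable terms, $C'(\theta)$ differs from $D'$ by at most $2\tau^2$. So (4) gives $q=T\theta+O(\tau^2)$.

The log-odds of $p_n$ equal $\mathrm{cst}+\frac2\gamma(\theta_n+\langle x_1,x'_n\rangle)$, and $\sum_np_n=1$. They are therefore all within $O(\tau)$ of the log-odds of $1/N$. A Taylor expansion gives
$$p_n=\mathrm{cst}+a\theta_n-\tau\zeta r_n+O(\tau^2).$$
Consequently
$$q_n-p_n=\mathrm{cst}+\zeta(\tilde A\theta)_n+\zeta\tau r_n+O(\tau^2),\qquad q_n-p_n=-\frac1N+O(\tau).\tag{14}$$

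**Conclusion.** Let $\theta$ be $\eta$-critical, with $\eta:=\tau^3$. By (14), all partial derivatives of $f$ are at most $-1/N^2$. Adding the unused budget to one coordinate shows that $\tau-\|\theta\|_1\le N^2\tau^3$.

Set $z:=\theta/\|\theta\|_1$. Then (14) becomes $q_n-p_n=\mathrm{cst}+\zeta\tau(Az)_n+O(\tau^2)$. Testing criticality against the vector with all the mass $\|\theta\|_1$ on coordinate $j$, for each $j$, gives
$$z^\top Az-\min_j(Az)_j=O(\tau).$$
The coordinates with $(Az)_n>\min_j(Az)_j+\varepsilon/2$ thus carry a mass $O(\tau/\varepsilon)$. Delete them and renormalize, which changes $Az$ by $O(\tau/\varepsilon)$. The resulting vector satisfies (13) if $\tau=\min(1,\varepsilon)^2/\mathrm{poly}(N)$ for a large enough polynomial. ∎
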